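# Discrete multi-module capacitated lot-sizing: a faster algorithm for piecewise linear inventory costs, and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-item lot-sizing over $T$ periods with a fixed number $n\ge2$ of all-or-nothing modules, without and with backlogging. Kulkarni and Bansal (2022) solve these problems in $O(T^{n+1})$ time. We give a deterministic $O(T^n\log^{n+2}T)$ algorithm for arbitrary production costs and linear or fixed-charge-plus-linear inventory costs. For piecewise linear inventory costs with $K$ breakpoints in total, it takes $O(\sqrt K\,T^n\log^{n+2}T)$ time. With backlogging and fixed charges, the exponent $n$ is optimal under the Strong Exponential Time Hypothesis. For concave holding costs given only by an oracle, we prove unconditionally that $\Omega(T^{n+1})$ evaluations are necessary.

*Keywords:* Discrete lot-sizing; Multiple capacitated modules; Dynamic programming; Min-plus convolution; Lower bounds

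## 1. Introduction

Lot-sizing models decide when and how much to produce so that known demands are met at least cost. In the *discrete multi-module capacitated* model of Kulkarni and Bansal [16], there are $n$ modules with capacities $0<C^1<\dots<C^n$. In every period $t\in\mathcal T=\{1,\dots,T\}$, each module either is idle or produces one full batch.

Let $C=(C^1,\dots,C^n)$ and $V=\{0,1\}^n$. Let $d_t\ge0$ be the demand of period $t$, and put $d_{1t}=d_1+\dots+d_t$. In terms of the net stock $s_t$, the problem is

$$
\text{Minimize }\sum_{t\in\mathcal T}\big(c_t(y_t)+g_t(s_t)\big)\quad\text{s.t.}\quad s_t=C\cdot(y_1+\dots+y_t)-d_{1t},\ \ y_t\in V,\ \ t\in\mathcal T. \tag{1}
$$

Here $c_t(v)=p_t(C\cdot v)+\sum_jq_t^jv^j$ combines the production cost $p_t$ and the setup costs $q_t^j$. The *inventory cost* $g_t$ is built from a holding cost $h_t$ and a backlogging cost $b_t$, in one of two ways.

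**DLS-MC-WB** (without backlogging): $g_t(s)=h_t(s)$ for $s\ge0$, and $g_t(s)=\infty$ for $s<0$.

**DLS-MC-B** (with backlogging): $g_t(s)=h_t(s^+)+b_t((-s)^+)$, where $s^+=\max\{s,0\}$.

Throughout, $n\ge2$ is fixed and hidden constants may depend on $n$. Arithmetic operations, comparisons and oracle calls take unit time.

### 1.1. Piecewise linear inventory costs

Storage and late delivery are often billed per unit, by a flat fee, or by a tariff with a few brackets. We call $g_t$ *piecewise linear* if there is a finite set $\mathcal B_t\ni0$ of breakpoints such that $g_t$ is affine or identically $\infty$ on each component of $\mathbb R\setminus\mathcal B_t$. The input lists the sorted breakpoints, the values there, and the pieces. Jumps are allowed. Define

$$
\kappa=\Big|\bigcup_{t}\mathcal B_t\Big|,\qquad K=\sum_t|\mathcal B_t|,\qquad \rho=\min\{\kappa,\sqrt K\}.
$$

Linear and fixed-charge-plus-linear costs have $\rho=1$, even with time-varying coefficients. This covers all single-item test instances of [16].

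### 1.2. Contributions of this paper

Theorem 1 of [16] solves both problems in $O(T^{n+1})$ time for concave costs. We know of no smaller exponent in the literature for $n\ge2$, even for linear costs.

For piecewise linear inventory costs and arbitrary production costs, we solve both problems in $O(\rho\,T^n\log^{n+2}T)$ time (Theorem 1). The table lists consequences, with $\tilde O$ hiding logarithmic factors.

| Piecewise linear inventory costs | Running time |
|---|---|
| Linear, or fixed charge plus linear | $\tilde O(T^n)$ |
| $O(1)$ time-invariant breakpoints | $\tilde O(T^n)$ |
| $O(1)$ arbitrary breakpoints per period | $\tilde O(T^{n+1/2})$ |
| $O(T^{1-\varepsilon})$ arbitrary breakpoints per period | $\tilde O(T^{n+1-\varepsilon/2})$ |

The main tool is a min-plus convolution algorithm that crosses a whole block of periods in time nearly linear in the size of its output (Lemma 3). It solves the problem on a suitably chosen half of the periods and extrapolates to the other half.

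We also prove two lower bounds for every fixed $n\ge2$.

- Under the Strong Exponential Time Hypothesis (SETH), DLS-MC-B with fixed-charge inventory costs has no $O(T^{n-\varepsilon})$ algorithm (Theorem 2). Thus the exponent in the first two rows is optimal for DLS-MC-B.
- For oracle-given concave holding costs, both problems require $\Omega(T^{n+1})$ evaluations (Theorem 3). Thus any improvement on [16] needs some assumption about the inventory costs.

*Organization of this paper.* Section 2 discusses earlier work. Section 3 develops the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Literature review

**Discrete Lot-Sizing and Scheduling.** For one module, van Vyve [18] gave algorithms taking $O(T\log T)$ time without backlogging and $O(T^2)$ time with it. The closest work to ours is [16], whose recursion we accelerate. A special case of DLS-MC-WB is to minimize the weighted number of tardy jobs on one machine, with $T$ jobs of $n$ distinct lengths (Remark 1). Hermelin et al. [12] solve this case with exponent $n+1$. Heeger and Hermelin [11] prove that it is W[1]-hard in $n$, and exclude time $T^{o(n/\log n)}$ under the Exponential Time Hypothesis.

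**Lot-Sizing with Non-discrete Production.** For piecewise concave production costs with $m$ common breakpoints, Koca et al. [15] obtain $O(T^{2m+3})$ time. Papadopoulos [17] reduces this to $\tilde O(T^{m+2})$. These bounds do not improve on [16] for problem (1), where $m$ lies between $n$ and $2^n-1$.

**Related Techniques.** Knapsack algorithms process items of equal weight together by a one-dimensional convex convolution [4,8], using matrix searching [2]. For linear production costs, this could replace Lemma 3. A nonlinear $p_t$ couples the modules, and the convolution then no longer factors by coordinate.

Several of our ingredients have precedents. Extending lexicographically chosen optima from their sub-solutions is the witness propagation of Deng et al. [6], developed further by Jin [14]. Our halving step is related to random sampling [5] and to the splitting of solutions in [13]. Lemma 1(b) uses the Steinitz argument of Eisenbrand and Weismantel [7]. Convolving far from a boundary while recursing near it is known from linear stencil computations [3,9]. To our knowledge, Lemmas 2 and 3 are new.

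## 3. Exact algorithm for DLS-MC-WB and DLS-MC-B

Let $Q_B=\{0,\dots,B\}^n$. For a *state* $\tau\in Q_T$, let $\mathcal H(t,\tau)$ be the least cost of periods $1,\dots,t$ subject to $y_1+\dots+y_t=\tau$. The recursion of [16] is

$$
\mathcal H(t,\tau)=g_t(C\cdot\tau-d_{1t})+\min_{v\in V}\{\mathcal H(t-1,\tau-v)+c_t(v)\}, \tag{2}
$$

with $\mathcal H(0,0)=0$ and $\mathcal H(t,\tau)=\infty$ for $\tau\notin Q_t$. The optimal value is $\min_\tau\mathcal H(T,\tau)$. By appending periods with $c_t\equiv g_t\equiv0$, we may assume that $T\ge2$ is a power of two.

### 3.1. A block of periods without inventory costs

Let $I$ be a set of $B$ periods, not necessarily consecutive, with arbitrary functions $f_t:V\to\mathbb R$. A *plan* $y\in V^I$ has *count* $\sum_ty_t$ and *cost* $\sum_tf_t(y_t)$. We order plans by cost and break ties lexicographically, reading the periods in increasing order. This order has the following property.

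(P) Two plans that agree outside $R\subseteq I$ are ordered in the same way as their restrictions to $R$.

For $\delta\in Q_B$, let $Y_I(\delta)$ be the first plan with count $\delta$, and let $\Phi_I(\delta)$ be its cost. We call these plans *canonical*.

For distinct $u,v\in V$, sort the periods by increasing $f_t(v)-f_t(u)$. In a tie, put the earlier period first if $v$ is lexicographically smaller than $u$, and the later period first otherwise. Then, whenever $t$ is ahead of $t'$, the two-period plan $(y_t,y_{t'})=(v,u)$ precedes $(u,v)$. The $(u,v)$-*queue* of a plan $y$ lists the periods with $y_t=u$ in this order. Each plan has fewer than $4^n$ queues.

**Lemma 1.** *Let $y=Y_I(\delta)$ and $y'=Y_I(\delta')$.*

*(a) The restriction of $y$ to any subset of $I$ is canonical.*

*(b) If $\|\delta-\delta'\|_1=1$, then $y$ and $y'$ differ in fewer than $\Gamma=(2n+1)^n$ periods.*

*(c) If $y_{t'}=u\ne v=y'_{t'}$, then $y'_t\ne y_t$ for every $t$ ahead of $t'$ in the $(u,v)$-queue of $y$.*

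**Proof.** (a) Otherwise, replace the restriction by the canonical plan with the same count. By (P), the result precedes $y$.

(b) Let $D$ be the set of periods where the plans differ. The vectors $y'_t-y_t$ for $t\in D$, together with $\delta-\delta'$, have maximum norm $1$ and sum to zero. The Steinitz lemma [10] states that such vectors can be ordered so that all partial sums have maximum norm at most $n$.

If $|D|\ge\Gamma$, two of the partial sums of lengths $0,\dots,|D|$ coincide. The vectors then split into two nonempty groups with sum zero, one of which omits the extra vector $\delta-\delta'$. Hence $y$ and $y'$ have the same count on a nonempty subset of $D$. By (a) they agree on that subset, a contradiction.

(c) If $y'_t=u$, exchanging $y'_t$ and $y'_{t'}$ gives a plan with count $\delta'$ that precedes $y'$. □

We next choose half of the periods so that the count of a canonical plan on this half almost determines its full count.

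**Lemma 2.** *Let $B\ge2$ be even. In $O(B^n\log B)$ time one can compute $\Phi_I$, a set $R\subset I$ with $|R|=B/2$, and the map*

$$
\pi:Q_B\to Q_{B/2},\qquad \pi(\delta)=\sum_{t\in R}Y_I(\delta)_t,
$$

*such that every point has $O(\log^nB)$ preimages under $\pi$. Any one plan $Y_I(\delta)$ can be computed within the same time.*

**Proof.** *The sweep.* Traverse $Q_B$ by unit steps along a Hamiltonian path that starts at $0$. Maintain $y=Y_I(\delta)$, its cost, and its queues, the latter in balanced search trees.

By Lemma 1(b) and (c), every period that changes in the next step is among the first $\Gamma$ entries of some queue of $y$. This leaves at most $4^n\Gamma$ candidate periods. By (P), trying all assignments to them finds the next canonical plan in constant time. The tree operations take $O(\log B)$ time per step. Thus a sweep takes $O(B^n\log B)$ time and yields $\Phi_I$ and any requested plan.

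*Choice of $R$.* Put $k=\lceil2n\ln(4B+4)\rceil+1$. During the sweep, record the set of the first $k$ entries of every queue that has at least $k$ entries. This gives a family $\mathcal F$ of at most $(4B+4)^n$ sets.

Repeatedly add to $R$ a period lying in the largest number of sets of $\mathcal F$ that $R$ does not yet meet. By averaging, this period meets at least a fraction $k/B$ of them. Since $|\mathcal F|e^{-k/2}<1$, all sets are met after at most $B/2$ additions. Pad $R$ to size $B/2$. With incidence lists and counters, this takes $O(k|\mathcal F|+B^2)=O(B^n\log B)$ time. A second sweep computes $\pi$.

*The preimages.* Suppose $\pi(\delta)=\pi(\delta')$. By Lemma 1(a), $y=Y_I(\delta)$ and $y'=Y_I(\delta')$ agree on $R$. Let $y_{t'}=u\ne v=y'_{t'}$. Then $t'$ is among the first $k$ entries of the $(u,v)$-queue of $y$. Otherwise, by Lemma 1(c), the plans would differ on all of those entries, one of which lies in $R$.

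So the plans differ in at most $4^nk$ periods, and $\|\delta-\delta'\|_\infty\le4^nk$. Each point therefore has at most $(2\cdot4^nk+1)^n$ preimages. □

Now let $\emptyset\ne A\subseteq Q_{T-B}$ and $F:A\to\mathbb R$ be arbitrary. For $\tau\in A+Q_B$, define

$$
G_I(\tau)=\min\{F(\sigma)+\Phi_I(\tau-\sigma):\ \sigma\in A,\ \tau-\sigma\in Q_B\}. \tag{3}
$$

The *origin* $o_I(\tau)$ is the lexicographically smallest minimizer $\sigma$. We use work arrays indexed by $Q_T$. They are allocated once for the whole algorithm, and only the entries used are reset.

**Lemma 3.** *If $B$ is a power of two, all values $G_I(\tau)$ and $o_I(\tau)$ can be computed in $O(|A+Q_B|\log^{n+1}(2B))$ time.*

**Proof.** For $B=1$, enumerate $A\times V$. For $B\ge2$, apply Lemma 2 and compute $o_R$ recursively, with the same $A$ and $F$. We claim that

$$
o_I(\tau)=\sigma\quad\Longrightarrow\quad o_R\big(\sigma+\pi(\tau-\sigma)\big)=\sigma. \tag{4}
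$$

Let $y=Y_I(\tau-\sigma)$, $\tau'=\sigma+\pi(\tau-\sigma)$ and $\sigma'=o_R(\tau')$. Let $\psi$ be the cost of $y$ on $I\setminus R$. Combining $Y_R(\tau'-\sigma')$ with $y$ on $I\setminus R$ gives a plan with count $\tau-\sigma'$. Therefore

$$
\begin{aligned}
G_I(\tau)&\le F(\sigma')+\Phi_I(\tau-\sigma')\le F(\sigma')+\Phi_R(\tau'-\sigma')+\psi\\
&\le F(\sigma)+\Phi_R(\tau'-\sigma)+\psi=G_I(\tau),
\end{aligned}
$$

where the last step uses Lemma 1(a). Equality holds throughout. So both $\sigma$ and $\sigma'$ are minimizers for $G_I(\tau)$, and both are minimizers for $G_R(\tau')$. Each is lexicographically no larger than the other, which proves (4).

To compute $G_I$, take each $\tau'\in A+Q_{B/2}$ and set $\sigma=o_R(\tau')$. For every $\delta\in\pi^{-1}(\tau'-\sigma)$, offer the pair $(F(\sigma)+\Phi_I(\delta),\sigma)$ to the point $\sigma+\delta$. Each point keeps its lexicographically smallest offer. Every offer is a candidate in (3), and by (4) each $\tau$ receives the offer $(G_I(\tau),o_I(\tau))$. Hence the result is correct.

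Since $|A+Q_B|\ge B^n$, each level of the recursion takes $O(|A+Q_B|\log^n(2B))$ time. There are $\log_2(2B)$ levels. □

### 3.2. Dynamic programming with inventory costs

Let $\bar C=\sum_jC^j$. The *layer* of $\tau\in Q_T$ is $\lfloor C\cdot\tau/\bar C\rfloor\in\{0,\dots,T\}$. One period raises the layer by $0$ or $1$. Since $\bar C\le nC^n$, fixing $\tau^1,\dots,\tau^{n-1}$ leaves at most $n$ states in a layer. So each layer has $O(T^{n-1})$ states.

A *tile* is a triple $(B,a,l)$. Its *size* $B\le T$ is a power of two, and $a\in[0,T)$ and $l\in[0,T]$ are multiples of $B$. Its *input* is $\mathcal H(a,\cdot)$ on the layers in $[l-B,l+B)$. Its *output* is $\mathcal H(a+B,\cdot)$ on the layers in $[l,l+B)$. A trajectory that ends in an output layer at time $a+B$ stays in the input layers from time $a$ on.

Let $I=\{a+1,\dots,a+B\}$. The tile is *clean* if

$$
d_{1t}+\beta\notin\big[(l-B)\bar C,\ (l+B)\bar C\big)\qquad\text{for all }t\in I,\ \beta\in\mathcal B_t. \tag{5}
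$$

A tile whose input is known is processed by one of three rules.

(i) *Size one.* Apply (2).

(ii) *Clean, with $B\ge2$.* By (5), each $g_t$ with $t\in I$ uses a single piece on the input layers. If some such piece is infinite, so is the whole output. Otherwise write $g_t(C\cdot\tau-d_{1t})=\alpha_t+\lambda_tC\cdot\tau$ on these layers, and put $\Lambda_t=\lambda_t+\dots+\lambda_{a+B}$. Let $A\subseteq Q_a$ be the set of input states with finite value, and define

$$
F(\sigma)=\mathcal H(a,\sigma)+\Lambda_{a+1}C\cdot\sigma,\qquad f_t(v)=c_t(v)+\alpha_t+\Lambda_tC\cdot v.
$$

Reaching $\sigma$ optimally and then following a plan $y$ to an output state costs exactly $F(\sigma)+\sum_{t\in I}f_t(y_t)$. Hence $\mathcal H(a+B,\tau)=G_I(\tau)$ for output states in $A+Q_B$, and all other output values are infinite. Apply Lemma 3 if $A\neq\emptyset$.

(iii) *Not clean, with $B\ge2$.* First process the tiles $(B/2,a,l')$ for $l'\in\{l-B/2,\,l,\,l+B/2\}$. Their inputs are known, and they yield $\mathcal H(a+B/2,\cdot)$ on the layers in $[l-B/2,l+B)$. This supplies the inputs of $(B/2,a+B/2,l')$ for $l'\in\{l,\,l+B/2\}$, which are processed next and yield the output. Tiles processed earlier are skipped, as are triples with $l'\notin[0,T]$, whose output is empty.

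Values are stored in one array for each computed pair of a time and a layer, reached through a table of $O(T^2)$ pointers.

### 3.3. Optimal solution and complexity

The algorithm processes $(T,0,0)$ and $(T,0,T)$. These tiles need only $\mathcal H(0,\cdot)$, and together they give $\mathcal H(T,\cdot)$ on all of $Q_T$.

**Theorem 1.** *For fixed $n\ge2$, DLS-MC-WB and DLS-MC-B with arbitrary production costs and piecewise linear inventory costs can be solved deterministically in*

$$
O\big(\min\{\kappa,\sqrt K\}\;T^n\log^{n+2}T\big)
$$

*time. In particular, linear and fixed-charge-plus-linear inventory costs take $O(T^n\log^{n+2}T)$ time.*

**Proof.** If $\rho\ge T$, use (2) directly and evaluate $g_t$ by binary search. Since $|\mathcal B_t|\le\rho^2$, this takes $O(T^{n+1}\log\rho)=O(\rho T^n\log T)$ time. So assume $\rho<T$. As $K\le\kappa T$, this implies $K<T^2$.

Correctness follows from Section 3.2 by induction on the tile size. For the running time, we count the tiles of size $B$ that are not clean. A pair $(t,\beta)$ violates (5) only if

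$$
a/B=\lfloor(t-1)/B\rfloor\quad\text{and}\quad l/B\in\{i,i+1\},\qquad\text{where } i=\big\lfloor(d_{1t}+\beta)/(B\bar C)\big\rfloor .
$$

So there are at most $2K$ such tiles. There are also only $O((T/B)^2)$ tiles of size $B$. The geometric mean of these two bounds is $O(\sqrt K\,T/B)$.

Alternatively, fix $\beta$. Both $\lfloor(t-1)/B\rfloor$ and $i$ are nondecreasing in $t$, and only $-1\le i\le T/B$ matters. Thus $\beta$ affects $O(T/B)$ tiles, which gives the bound $O(\kappa T/B)$.

A tile that is not clean calls at most five tiles of half its size. Hence $O(\rho T/B)$ tiles of size $B$ are processed.

In rule (ii), $A+Q_B$ lies in $3B$ layers, so it has $O(BT^{n-1})$ states. Locating the pieces takes $O(B\log T)$ time. By Lemma 3, the tile takes $O(BT^{n-1}\log^{n+1}T)$ time, and this bound also covers rule (i). Summing over the $O(\log T)$ sizes gives the stated bound. Forming the layers and marking the tiles that are not clean take a further $O(T^n\log T+K\log T)$ time.

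To recover a plan, store with each value its origin and the tile of type (i) or (ii) that produced it. Tracing back from an optimal state partitions $\mathcal T$ into the period sets of such tiles. Lemma 2 rebuilds their plans in $O(T^n\log T)$ time in total. □

**Remark 1.** Consider $T$ weighted jobs with $n$ distinct lengths and due dates $0\le D_1\le\dots\le D_T$. Let $P_t$ be the total length of the first $t$ jobs. A set of jobs can be left tardy, with all others on time, exactly when its members among the first $t$ have total length at least $P_t-D_t$ for every $t$.

Take the lengths as capacities and put $d_{1t}=\max_{u\le t}(P_u-D_u)^+$. In period $t$, let the module matching job $t$ cost that job's weight, and make the other modules prohibitively expensive. Theorem 1 then minimizes the tardy weight in $\tilde O(T^n)$ time, lowering the exponent of [12] by one.

## 4. Lower bounds for DLS-MC-WB and DLS-MC-B

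A *slot* is a pair of a period and a module. Symbols introduced in either subsection are local to it.

### 4.1. Fixed-charge inventory costs

A *fixed charge* is a function equal to $0$ at zero and to a nonnegative constant on $(0,\infty)$. It is concave.

We use the following theorem of Abboud et al. [1]. Unless SETH fails, there is no $\varepsilon>0$ for which Subset Sum with $m$ positive integers and target $W$ can be solved in time $W^{1-\varepsilon}2^{o(m)}$.

**Theorem 2.** *Fix $n\ge2$ and $\varepsilon>0$. Unless SETH fails, DLS-MC-B cannot be solved in $O(T^{n-\varepsilon})$ time on a word RAM. This holds even if $p_t\equiv0$, all $h_t$ and $b_t$ are fixed charges, and all data are nonnegative integers bounded by a polynomial in $T$.*

**Proof.** Assume $\varepsilon\le1$, and take a Subset Sum instance whose $m$ numbers are at most $W$. Let $N=\lfloor W^{1/n}\rfloor+1$, and let $v_1,\dots,v_m\in Q_{N-1}$ be the base-$N$ digit vectors of the numbers.

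A subset sums to $W$ exactly when its digit vectors sum to some $z\in Q_{m(N-1)}$ with $\sum_jz^jN^{j-1}=W$. Each coordinate of $z$ is determined modulo $N$ by the earlier ones, and the last is determined exactly. So there are at most $m^{n-1}$ such vectors. For each $z$, we build an instance that decides whether some subset of the $v_i$ sums to $z$.

*Slots and capacities.* Slots are *optional*, *compulsory* or *closed*. Unless stated otherwise, slots are closed, and demands and inventory costs are zero. A plan is *obedient* if it uses every compulsory slot and no closed slot.

Let $\omega=(2,3,\dots,3)$. At any moment, let $\sigma$ count the optional slots used so far, by module, and put $\xi=\omega\cdot\sigma$. There will be at most $m(4+6nN)$ optional slots, so $0\le\xi\le X:=3m(4+6nN)$. The horizon $T$ will not depend on the capacities. Set

$$
U=(T+1)^n+1,\qquad C^j=\omega^jU+(T+1)^{j-1}.
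$$

Then $U\xi\le C\cdot\sigma\le U\xi+U-2$. Reduction modulo $U$ shows that $\tau\mapsto C\cdot\tau$ is injective on $Q_T$.

*Meters.* For $\phi:\{0,\dots,X\}\to\mathbb Z$, a *meter* is the following sequence of $2X$ periods, which an obedient plan enters with net stock $C\cdot\sigma$.

The first $X$ periods have demands $U-1,U,\dots,U$. After the $\theta$th of them, the net stock is positive if $\xi\ge\theta$ and negative otherwise. Let $\Delta_\theta=\phi(\theta)-\phi(\theta-1)$. Give that period the fixed holding charge $\Delta_\theta^+$ and the fixed backlogging charge $(-\Delta_\theta)^+$. The total charge is

$$
\phi(\xi)-\phi(0)+\sum_{\theta=1}^X(-\Delta_\theta)^+ .
$$

This is $\phi(\xi)$ plus a known constant. We call $\phi(\xi)$ the *reading*.

In the last $X$ periods, module 1 is compulsory, and the final period has demand $XC^1-(XU-1)$. This restores the net stock to $C\cdot\sigma$.

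*The block for $v_i$.* For $i=1,\dots,m$, write $\xi_i=\xi-5(i-1)$ and append three steps.

1. A period with modules 1 and 2 optional, followed by a meter that reads $0$ if $\xi_i\equiv0$ or $5\pmod6$, and $1$ otherwise.
2. For $j=1,\dots,n$ in turn: a meter, a run of $6v_i^j$ periods with module $j$ optional, and another meter. Let $\eta(\xi)=1$ if $\omega^j$ divides $\xi_i$, and $\eta(\xi)=-1$ otherwise. The first meter reads $-\eta(\xi)\xi$. The second reads $\eta(\xi)\xi+3\omega^jv_i^j(1-\eta(\xi))$.
3. A period with modules 1 and 2 optional, followed by a meter that reads $0$ if $\xi_i\equiv5\pmod6$, and $1$ otherwise.

In step 2, $\eta$ does not change during a run. If $r$ slots of the run are used, the two readings sum to $\omega^jr$ when $\eta=1$, and to $\omega^j(6v_i^j-r)$ when $\eta=-1$. Thus every step contributes a nonnegative total reading.

Suppose an obedient plan enters the block with $\xi_i\equiv0\pmod6$. Steps 1 and 3 each raise $\xi$ by $0$, $2$, $3$ or $5$. So there are exactly two ways to obtain total reading zero:

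- Use no optional slot in steps 1 and 2, and both in step 3.
- Use every optional slot in steps 1 and 2, and none in step 3.

They add $e_1+e_2$ and $e_1+e_2+6v_i$ to $\sigma$, respectively, where $e_j$ is a unit vector. Both end with $\xi_{i+1}\equiv0\pmod6$. By induction, some subset of the $v_i$ sums to $z$ if and only if some obedient plan has total reading zero and ends with

$$
\sigma=\sigma^*:=m(e_1+e_2)+6z.
$$

*Enforcing obedience.* Append a last period with demand $C\cdot\sigma^*$. There are $m(2n+2)$ meters, so $T=\Theta(m^2N)$. If $P$ is the number of compulsory slots, the total demand is $C\cdot\tau^*$ with $\tau^*=\sigma^*+Pe_1$. We have $\tau^*\in Q_T$, because $P\le T/2$ and $\|\sigma^*\|_\infty\le X\le T/2$.

Let $c_0$ be the sum of the meter constants, $M=|c_0|+1$, and $L=M\|\sigma^*\|_1+c_0$. Give compulsory, optional and closed slots the setup costs $0$, $M$ and $2M$. In the last period, set both fixed charges to $M(\|\sigma^*\|_1+1)>L$.

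All costs are nonnegative. So a plan of cost at most $L$ ends with zero net stock, and by injectivity its count is $\tau^*$. Its setup cost is then $M\|\sigma^*\|_1$, plus $M$ for each unused compulsory slot and each used closed slot. It must therefore be obedient. An obedient plan with count $\tau^*$ costs $L$ plus its total reading. Hence the optimum is at most $L$ exactly when some subset of the $v_i$ sums to $z$.

All data are polynomially bounded in $T$. An $O(T^{n-\varepsilon})$ algorithm would solve Subset Sum in time $m^{O(1)}N^{n-\varepsilon}=m^{O(1)}W^{1-\varepsilon/n}$, contradicting [1]. □

On these instances, the algorithm of Theorem 1 uses only $O(\log T)$-bit integers. The two exponents therefore match in the same model of computation.

### 4.2. Concave holding costs given by an oracle

We now suppose that all data are known except the holding costs, which can only be evaluated at chosen points. We construct an instance with $\Omega(T^n)$ optimal plans whose stocks are pairwise different during $\Omega(T)$ periods. A small discount can then be hidden at any one of these stock levels.

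**Theorem 3.** *Fix $n\ge2$. Suppose an algorithm finds an optimal plan of DLS-MC-WB with probability at least $2/3$ whenever the holding costs are concave and given by a value oracle. Then it makes $\Omega(T^{n+1})$ oracle calls in the worst case. This holds even if $p_t\equiv0$, setup costs are nonnegative, and each $h_t$ is nondecreasing with $h_t(0)=0$. The same is true for DLS-MC-B with linear backlogging costs.*

**Proof.** *Capacities and demands.* Let $N\ge2$ and $U=2N^n$. Set $C^n=U$ and $C^j=U-N^{n-1-j}$ for $j<n$. For $i=1,\dots,n$, put $j(i)=\min\{i,n-1\}$, $\gamma_i=C^{j(i)}$ and $\nu_i=U-\gamma_i$.

The first period has demand $1$, and only module $n$ is *open* in it. Stages $i=1,\dots,n$ follow, each with three phases:

1. $N-1$ periods in which only module $j(i)$ is open;
2. $N$ periods in which no module is open;
3. $N-1$ periods in which only module $n$ is open.

The last period of each stage has demand $(N-1)U$, and its other periods have none. Thus $T=1+n(3N-2)$. Other horizons are handled by appending idle periods.

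Consider a plan without backlog that uses only open slots. It must use the first one. Let $k_i$ be its number of batches in phase 1 of stage $i$. Put $w_0=0$ and $w_i=w_{i-1}+\nu_ik_i$, so that $0\le w_i<U-1$. Let $E_i$ be the number of batches in stages $1,\dots,i$, minus $i(N-1)$.

The stock after stage $i$ is $UE_i+U-1-w_i$, so $E_i\ge0$. Call the plan *regular* if all $E_i$ are zero. Every choice of phase-1 batches extends to a regular plan. In a regular plan, the stock during phase 2 of stage $i$ is $U-1+z_i$, where

$$
z_i=\gamma_ik_i-w_{i-1}.
$$

Expanding the squares and using $\gamma_i+\nu_i=U$ gives

$$
U\gamma_i\nu_ik_i^2-\nu_iz_i^2=\gamma_iw_i^2-Uw_{i-1}^2. \tag{6}
$$

*Preliminary costs.* Let $\mu_i=U^{n-i}\gamma_1\cdots\gamma_{i-1}$, so that $\mu_i\gamma_i=U\mu_{i+1}$ for $i<n$. Assign the following costs, with all others zero.

- The $r$th open slot in phase 1 of stage $i$ has setup cost $N\mu_iU\gamma_i\nu_i(2r-1)$.
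- Each period in phase 2 of stage $i$ has holding cost $\tilde h_t(s)=-\mu_i\nu_i(s-U+1)^2$.
- The last period of stage $n$ has holding cost $\tilde h_t(s)=-N\mu_n\gamma_n(s-U+1)^2$.

A regular plan costs at least

$$
N\Big[\sum_{i=1}^n\mu_i\big(U\gamma_i\nu_ik_i^2-\nu_iz_i^2\big)-\mu_n\gamma_nw_n^2\Big]=0,
$$

where the sum telescopes by (6). Equality holds if the plan uses the first $k_i$ slots of each phase 1. So every $k\in Q_{N-1}$ is realized by a cheapest regular plan.

*Final costs.* No stock exceeds $S=nTU$. For integers $0\le s\le S$, put $h_t(s)=\tilde h_t(s)-\tilde h_t(0)+\Lambda s$. Interpolate linearly, and keep $h_t$ constant beyond $S$. Choose $\Lambda$ so that all slopes on $[0,S]$ are positive. Then $h_t$ is concave and nondecreasing, with $h_t(0)=0$. Subtract $\Lambda(T-t+1)C^j$ from each $q_t^j$. Together, these changes shift the cost of all backlog-free plans by the same constant.

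Next, add $M$ to the setup cost of the first open slot, and $M(n-i+1)$ to that of each open slot of stage $i$. For the plans considered above, this adds $M\sum_iE_i$ plus a constant. For large $M$, all open slots have nonnegative cost, and irregular plans cost more than the cheapest regular ones.

Finally, give every other slot a setup cost exceeding the cost of a cheapest regular plan. For DLS-MC-B, use the same number as the unit backlogging cost. Net stocks are integers, so backlogging is never optimal. Hence every $k\in Q_{N-1}$ is realized by an optimal plan.

*Hidden discounts.* The number $w_{n-1}$ has base-$N$ digits $k_1,\dots,k_{n-1}$, and $w_{n-1}<N^{n-1}\le\gamma_n$. So $z_n$ takes $N^n$ distinct values. Call $(t,s)$ *critical* if $t$ lies in phase 2 of stage $n$ and $s=U-1+z_n$ for some $k$. There are $N^{n+1}$ critical pairs, and all satisfy $0<s<S$.

For a critical pair $(t,s)$, form a modified instance by lowering $h_t(s)$ by $1$ and interpolating again. The original slope drops by at least $2$ at $s$, so $h_t$ remains concave and nondecreasing. It changes only on $(s-1,s+1)$. Every optimal plan of the modified instance has $s_t=s$.

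Run an algorithm that makes at most $q$ calls on the unmodified instance. Say that the run *exposes* a critical pair $(t,s)$ if it evaluates $h_t$ in $(s-1,s+1)$ or returns a plan with $s_t=s$. A run exposes at most $2q+N$ pairs.

If a run does not expose $(t,s)$, then the run with the same random choices on the corresponding modified instance is identical, and it returns a nonoptimal plan. So each critical pair is exposed with probability at least $2/3$. It follows that $2q+N\ge\frac23N^{n+1}$, and $q=\Omega(T^{n+1})$. □

## 5. Conclusion

For every fixed $n\ge2$ and arbitrary production costs, we reduced the running time of DLS-MC-WB and DLS-MC-B from $O(T^{n+1})$ to $\tilde O(T^n)$ when inventory costs are piecewise linear with a bounded number of time-invariant breakpoints. Under SETH, this exponent is optimal for DLS-MC-B. For oracle-given concave holding costs, the bound of Kulkarni and Bansal is optimal for both problems.

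The constants in our algorithm grow quickly with $n$, and we have not tested it computationally. Theorem 2 uses both backlogging and fixed charges, so it does not settle the exponent for DLS-MC-WB or for purely linear costs. We also do not know whether the factor $\sqrt K$ for time-varying breakpoints is necessary.
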